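# On the Exact Limits of Updating in Latent Semantic Indexing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best accuracy that a memory-bounded method can reach when documents and terms are added to a low-rank index, or when indexes are merged. The term-document matrix follows the Gaussian spiked model with fixed rank and distinct signal strengths. Both of its dimensions are proportional to $N$, and the schedule of updates is fixed. A method may compute anything, but it may pass only $o(N^2)$ bits from one step to the next. We show that an explicit recursion bounds the information and the accuracy of every such method. If the strengths are known and the initial collections are above the detection threshold, an algorithm that stores $O(N\log N)$ bits attains the bounds. For a fixed set of terms, the Zha–Simon update with rescaled singular values then gives an optimal term space. In particular, above the threshold the truncated SVD is asymptotically sufficient among all summaries of $o(N^2)$ bits.

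## 1. Introduction

Latent semantic indexing (LSI) replaces a term-document matrix $A\in\mathbb R^{m\times n}$ by its best rank-$k$ approximation $A_k$ and answers queries from the factors of $A_k$. Simon and Zha [1] showed how to absorb new documents $D$ by computing the best rank-$k$ approximation of $[A_k,D]$, and they treated new terms in the same way. They then asked whether $A_k$ may stand in for $A$. They proved that nothing is lost when the Gram matrix of the whole collection is exactly low-rank-plus-shift; see also [2]. They left approximate structure, and the merging of two indexes, for later work.

Behind this lies a question that does not depend on any algorithm. If the old collection cannot be kept, what should be kept in its place, and how much accuracy must be lost? We answer it for the Gaussian spiked model, in which the covariance of the documents is low-rank-plus-shift. We take $k$ fixed, the signal strengths distinct, and $m,n$ proportional to $N\to\infty$.

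- For every fixed schedule of updates and merges, the recursion (2.2) bounds the accuracy of all methods that pass $o(N^2)$ bits between steps (Theorem 3.4).
- For document updates, term updates and merges, the bounds are attained if the strengths are known and the initial collections are above the detection threshold (Theorems 2.2 and 3.4). Above that threshold, no summary of $A$ with $o(N^2)$ bits adds more than $o(N)$ nats about the signal to the order $N$ nats held by $A_k$.
- Under the same conditions and with a fixed set of terms, the update of [1] gives an optimal term space once its singular values are rescaled (Theorem 2.3). The unavoidable loss against recomputation has the closed form (4.2).

Earlier work gives either orders of magnitude or optimality within a restricted class. Frequent Directions [3] and the results of Price and Xun [4] concern worst-case streams. Memory lower bounds for Gaussian regression [5, 6] do not identify the leading constant. Exact learning curves are known for particular online rules [7, 8].

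Two papers are closest to ours. Manoel, Krzakala, Tramel and Zdeborová [9] derive recursions of the type (2.2) for mini-batch message passing. They establish optimality among procedures that retain only coordinatewise marginals. Baharav, Nicol, Irizarry and Ma [10] find the best weights for a single merge of truncated SVDs, and that case of Theorem 2.3 recovers their formula. Our main contribution is the converse, in which the form of the summary is unrestricted.

The proof uses the pinning argument of Montanari [11] and Raghavendra and Tan [12], applied to posterior samples. Residual spheres also appear in [6], and the matrix $H$ below is a form of the Bethe Hessian [13].

Section 2 states the updating problems and analyzes the algorithms. Section 3 proves that no other summary does better. Section 4 works out examples, and Section 5 lists what remains open.

## 2. Optimal Updating Algorithms

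Let

$$A=X+Z,\qquad X=\sum_{l=1}^k\sqrt{\theta_l/N}\,u_lv_l^T,\qquad \theta_1>\dots>\theta_k>0,\tag{2.1}$$

where all entries of $u_l$, $v_l$ and $Z$ are independent standard Gaussians. We call $x_l=(u_l,v_l)$ the $l$-th *concept*.

The terms and the documents are divided into finitely many *groups*. Group $g$ has size $n_g$, with $n_g/N\to\mu_g>0$. A term group and a document group determine a block of $A$. We write $v_g$ for the part of $v\in\mathbb R^{m+n}$ in group $g$, and $\langle v,w\rangle_g=v_g^Tw_g/n_g$. The diagonal matrix equal to $a_g$ on group $g$ is $\Lambda_a$. Limits of random quantities are in probability, and $v\approx w$ means $\|v-w\|=o(\sqrt N)$.

A *schedule* is a fixed finite rooted tree whose nodes are assigned disjoint sets of blocks. In a *scheme with $s$ bits*, node $t$ reads its blocks and the summaries of its children, and outputs a summary $M_t$ of $s$ bits. Computation is unrestricted, and all nodes may use a random string $\Omega$ that is independent of the data. The summary $M$ of the root is the *index*.

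A schedule is *standard* if each leaf reads a rectangular submatrix and each other node is of one of three types.

1. UPDATING DOCUMENTS. The node reads new documents over all terms of its child.
2. UPDATING TERMS. The node reads new terms over all documents of its child.
3. MERGING. The children hold disjoint documents over the same terms, and the node may also read new documents over those terms. The transposed operation is allowed too.

A leaf with asymptotically $\mu N$ terms and $\nu N$ documents is *supercritical* if $\theta_k^2\mu\nu>1$.

Fix a concept and drop the index $l$. Let $\phi(a)=a/(1+a)$. At a given node, write $g\sim h$ if the node reads the block joining $g$ and $h$. Let $b=\sum_c a^c$, summed over the children, with $b=0$ at a leaf. The *precision* $a=a^t$ of the node is the largest nonnegative solution of

$$a_g=b_g+\theta\sum_{h\sim g}\mu_h\,\phi(a_h).\tag{2.2}$$

Put $q_g=\phi(a_g)$ and $\rho_g=1-q_g=1/(1+a_g)$.

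The right side of (2.2) is bounded and increasing in $a$. Hence the largest solution exists, increases with $b$, and is continuous from above in $b$. If all $b_g>0$, it is the only nonnegative solution. Indeed, if $a,a'$ are solutions and $\lambda=\min_g a_g/a_g'<1$, then concavity gives $a\ge\lambda a'+(1-\lambda)b$, contradicting the choice of $\lambda$.

Our algorithm keeps one vector $y$ for each concept.

STARTING. A leaf takes the $l$-th left and right singular vectors of its submatrix. It scales each so that its mean squared entry is the corresponding $q_g$, and pads with zeros.

UPDATING AND MERGING. The node first flips the sign of any $y^c$ whose inner product with the first child's vector is negative. Let $\mathbf D$ be the symmetric matrix of order $m+n$ that contains the node's blocks and their transposes and is zero elsewhere. Let $d_g=\sum_{h\sim g}n_h/N$. The node computes

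$$z=\sum_c(I+\Lambda_{a^c})y^c,\qquad H=I+\Lambda_b+\theta\Lambda_d-\sqrt{\theta/N}\,\mathbf D,\qquad y=f(H)z.\tag{2.3}$$

Here $f(\lambda)=1/\max(\lambda,\kappa)$, for a small constant $\kappa>0$ depending on the schedule and the strengths.

HINTED VERSION. This variant is used only in proofs and applies to every schedule. Each leaf receives a *hint* $z=\epsilon x+\sqrt\epsilon\,\xi$, with a fresh standard Gaussian vector $\xi$. It sets every $b_g=\epsilon$ and uses (2.2) and (2.3) in place of the SVD. No signs are flipped. The resulting precisions $a^\epsilon$ are positive and decrease to $a$ as $\epsilon\downarrow0$.

In both versions $\|f(H)\|\le1/\kappa$, so $\|y\|/\sqrt N$ has bounded moments of all orders. Rounding entries to multiples of $1/N$ and clipping them at $\pm N$ changes none of the limits below. Thus $O(N\log N)$ bits suffice.

Let $\mathbb O=\prod_gO(n_g)$ act on vectors group by group, and on blocks from both sides. A random family is *invariant* if this action preserves its joint law. Suppose that $(v,w)$ is invariant with norms $O(\sqrt N)$, and that $B$ is independent of it with $\|B\|=O(1)$. Averaging over a Haar rotation, with Chebyshev's inequality, gives

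$$v^TBw=\sum_g\langle v,w\rangle_g\operatorname{tr}B_{gg}+o(N).\tag{2.4}$$

We first analyze one step. Let $H_0$ be $H$ with the blocks of $A$ replaced by those of $Z$, and let $G=H_0^{-1}$.

**LEMMA 2.1.** *Let $k=1$. Suppose that $(x,z)$ is invariant and independent of the noise in the node's blocks, and that*
$$\langle x,z\rangle_g\to b_g,\qquad\langle z,z\rangle_g\to b_g+b_g^2.$$
*Suppose that each connected component of the graph $\sim$ that has an edge contains a group with $b_g>0$. If $\kappa$ is small enough, then $H\succeq\kappa I$ with probability tending to one, and*

$$\frac{\operatorname{tr}(H^{-1})_{gg}}{n_g}\to\rho_g,\qquad \langle x,y\rangle_g\to q_g,\qquad\langle y,y\rangle_g\to q_g.$$

*Moreover $\operatorname{tr}G_{gg}/n_g\to\rho_g$, and $y\approx Gw$ with $w=z+\Lambda_{a-b}x$.*

*Proof.* Isolated groups are trivial and components do not interact. So assume that the graph is connected and $b\ne0$. Then all $a_g>0$.

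*Positivity of $H_0$.* Fix lengths $r_g$ with $\sum r_g^2=1$, and put $\bar r_g^2=\sum_{h\sim g}r_h^2$. For unit vectors $e_g$, compare the Gaussian processes
$$\sum_{\text{blocks}}r_gr_h\,e_g^TZ_{gh}e_h\qquad\text{and}\qquad\sum_g r_g\bar r_g\,\zeta_g^Te_g,$$
where $\zeta$ is standard Gaussian. The second has the larger increments, because
$$\|e_ge_h^T-e_g'e_h'^T\|_F^2\le\|e_g-e_g'\|^2+\|e_h-e_h'\|^2.$$
By the Sudakov–Fernique inequality [14], the expected maximum of the first is at most $\sum_gr_g\bar r_g\sqrt{n_g}$. Gaussian concentration and a finite net for $(r_g)$ now give, uniformly over unit vectors $v$ with $r_g=\|v_g\|$,

$$v^TH_0v\ge\sum_g\Big[b_gr_g^2+\big(r_g-\sqrt{\theta\mu_g}\,\bar r_g\big)^2\Big]-o(1).$$

If the sum vanishes, then $r_g=0$ wherever $b_g>0$, and $r_g=0$ forces $r_h=0$ for all $h\sim g$. This is impossible by connectivity. By compactness, the smallest eigenvalue of $H_0$ is bounded away from zero with probability tending to one.

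*Traces.* Let $F_g(\delta)=\operatorname{tr}(H_0+\delta I)^{-1}_{gg}/n_g$. By the Schur complement formula, the reciprocal of the $i$-th diagonal entry of this inverse, for $i$ in group $g$, is
$$1+b_g+\delta+\theta d_g-\frac\theta N\,\xi_i^TG^{(i)}\xi_i.$$
Here $\xi_i$ is the $i$-th noise column, and the inverse minor $G^{(i)}$ is independent of it. Gaussian quadratic forms concentrate [14], and deleting one index changes each block trace by $O(1)$. Hence, uniformly for $0\le\delta\le1$,

$$1/F_g=1+b_g+\delta+\theta\sum_{h\sim g}\mu_h(1-F_h)+o(1).$$

All $F_g(1)<1$. As $\delta$ decreases to a fixed $\delta_0>0$, no $F_g$ can be the first to reach $1$, since the right side would then be at least $1+\delta_0-o(1)$. So $1/F(\delta_0)-1$ converges to the unique nonnegative solution of (2.2) with $b+\delta_0$ in place of $b$. The functions $F_g$ are uniformly Lipschitz, and letting $\delta_0\downarrow0$ gives $F_g(0)\to\rho_g$.

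*Positivity of $H$.* Padding each $x_g$ with zeros, we have $H=H_0-(\theta/N)\sum_g\sum_{h\sim g}x_gx_h^T$. By (2.4), the spectral radius of $G^{1/2}(H_0-H)G^{1/2}$ tends to that of the nonnegative matrix
$$K_{gh}=\theta\rho_g\mu_h\mathbf 1_{h\sim g}.$$
Equation (2.2) says that $q=Kq+(\rho_gb_g)_g$. Pairing this with the positive left Perron vector of $K$ shows that the radius is below $1$. This proves $H\succeq\kappa I$. The matrix $H^{-1}-G$ has bounded rank and norm, so the normalized traces of $H^{-1}$ and $G$ have the same limits.

*Inner products.* The hypotheses give $\langle x,w\rangle_g\to a_g$ and $\langle w,w\rangle_g\to\beta_g:=b_g+a_g^2$. By (2.4), $\langle x,Gw\rangle_g\to a_g\rho_g=q_g$. Then (2.2) gives $HGw\approx w-\Lambda_{a-b}x=z$, so $y\approx Gw$.

Again by (2.4), $\langle y,y\rangle_g=\operatorname{tr}(G\Lambda_\beta G)_{gg}/n_g+o(1)$. This trace is the derivative at $\delta=0$ of
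$$1-\operatorname{tr}(H_0+\delta\Lambda_\beta)^{-1}_{gg}/n_g.$$
The function has a bounded second derivative for $\delta\geq0$, and it converges to the value of $q_g$ for the input $b+\delta\beta$. So its derivative converges too. By implicit differentiation, the limit $\dot q$ solves

$$\dot q_g=\rho_g^2\Big(\beta_g+\theta\sum_{h\sim g}\mu_h\dot q_h\Big).$$

This system is nonsingular, because its coefficient matrix is entrywise at most $K$. The vector $\dot q=q$ solves it, since $\rho_g^2(b_g+a_g^2+a_g-b_g)=q_g$. ∎

For the leaves we use the following result [15]. For a supercritical leaf, the $l$-th squared singular value divided by $N$ tends to $(1+\theta_l\mu)(1+\theta_l\nu)/\theta_l$ for $l\le k$. The next one tends to $(\sqrt\mu+\sqrt\nu)^2$, and these $k+1$ limits are strictly decreasing. The squared cosines between the $l$-th singular vectors and the true vectors tend to

$$\frac{\theta_l^2\mu\nu-1}{\theta_l\mu(1+\theta_l\nu)}\ \ \text{(terms)},\qquad\frac{\theta_l^2\mu\nu-1}{\theta_l\nu(1+\theta_l\mu)}\ \ \text{(documents)}.\tag{2.5}$$

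These are the values of $q_g$ given by (2.2) with $b=0$.

**THEOREM 2.2.** *Consider a standard schedule with supercritical leaves. At every node, after a choice of sign for each $y_l$,*

$$\langle x_l,y_l\rangle_g\to q_{l,g},\qquad\langle y_l,y_l\rangle_g\to q_{l,g},\qquad\langle x_{l'},y_l\rangle_g\to0\quad(l'\neq l).$$

*The same holds for the hinted version on any schedule, with $q^\epsilon=\phi(a^\epsilon)$ and no choice of signs.*

*Proof.* First let $k=1$. At a leaf, choose the sign so that $x^Ty>0$. The singular value exceeds the norm of the noise, so both singular vectors then correlate positively with the truth. Invariance under all rotations of the leaf's terms and documents shows that (2.5) holds group by group.

At any other node, the children's vectors are independent given $x$, and each pair $(x,y^c)$ is invariant. Therefore

$$\langle y^c,y^{c'}\rangle_g\to q^c_gq_g^{c'}\qquad(c\ne c').\tag{2.6}$$

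The children share groups of positive precision, so the sign rule reproduces the chosen signs up to a common one. By (2.6), $\langle x,z\rangle_g\to b_g$ and $\langle z,z\rangle_g\to b_g+b_g^2$. The node's graph is empty or is complete bipartite on a set containing the shared groups. So Lemma 2.1 applies. In the hinted version it applies at every node, because all $b_g>0$.

For general $k$, let $y_l^\circ$ be the vector computed, with the chosen signs, from the matrix in which all concepts but the $l$-th are deleted. It is independent of the other concepts. We claim that $y_l\approx\pm y_l^\circ$, which proves the theorem.

Restoring the other concepts adds to $H$ a matrix $L$ of bounded norm. It satisfies $Lv\approx0$ for every $v$ of norm $O(\sqrt N)$ that is independent of those concepts. Hence $p(H+L)z\approx p(H)z$ for every polynomial $p$, where $H$ and $z$ belong to the rank-one problem. Uniform approximation extends this to $f$. At an unhinted leaf, the same observation shows that the rank-one singular pair is an approximate singular pair of the full submatrix. The corresponding singular value is the $l$-th and is isolated. The claim follows by induction. ∎

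When the terms are fixed, no linear system needs to be solved. Take $N=m$ and one term group. Suppose node $t$ reads a matrix $D_t$ of $p_t$ new documents, with $p_t/m\to\alpha_t\ge0$. Write $\gamma_t$ for the precision of the terms and $\tau_t=(1+\theta)\gamma_t$. The new documents have precision $\theta\phi(\gamma_t)$, and eliminating it from (2.2) gives

$$\tau_t=\bar\tau_t+\theta^2\alpha_t\frac{\tau_t}{1+\tau_t},\qquad\bar\tau_t=\sum_c\tau_c.\tag{2.7}$$

**THEOREM 2.3.** *Consider a standard schedule with a fixed set of terms and supercritical leaves. At node $t$, let $U_t$ hold the $k$ leading left singular vectors of $[B_{c_1},\dots,B_{c_j},D_t]$, where $c_1,\dots,c_j$ are the children. Pass on*

$$B_t=U_t\operatorname{diag}(\omega_{t,1},\dots,\omega_{t,k}),\qquad\omega_{t,l}^2=m(1+1/\theta_l)(1+\gamma_{t,l}).$$

*Then the $l$-th column of $U_t$ is asymptotically parallel to the term part of $y_l$. Its squared cosine with $u_l$ tends to $\tau_{t,l}/(1+\theta_l+\tau_{t,l})$.*

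*Proof.* The claim is immediate at a leaf. At another node, we work with the term parts of the vectors $y_l^\circ$ and drop the circle. Put $z_l^c=(1+\gamma_{c,l})y_l^c$ and $\bar\gamma_l=\sum_c\gamma_{c,l}$. By induction, the $l$-th column of $B_c$ is $\approx\pm\sqrt{(1+1/\theta_l)/\gamma_{c,l}}\;z_l^c$.

Eliminating the new documents from $Hy=z$ gives

$$(1+\bar\gamma_l+\alpha_t\theta_l)\,y_l-\frac{\theta_l}{(1+\theta_l)m}D_tD_t^Ty_l\approx\sum_cz_l^c.$$

By (2.6), $(z_l^c)^Tw_l/m\to\gamma_{c,l}(1+\gamma_{t,l})$. So $y\approx Gw$ and (2.4) give $(z_l^c)^Ty_l/m\to\gamma_{c,l}$.

For $l'\ne l$, the vector $z_{l'}^c$ is asymptotically orthogonal to $z_l^c$, because the columns of $U_c$ are orthogonal. It is asymptotically orthogonal to the other summands of $w_l$ by independence. So (2.4) gives $(z_{l'}^c)^Ty_l/m\to0$.

It follows that $T=m^{-1}\big(\sum_cB_cB_c^T+D_tD_t^T\big)$ satisfies $Ty_l\approx\lambda_ly_l$, where

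$$\lambda_l=(1+1/\theta_l)(1+\bar\gamma_l+\alpha_t\theta_l)=1+\alpha_t+\alpha_t\theta_l+(1+\bar\tau_{t,l})/\theta_l.$$

Each $\tau$ increases with $\theta$. By (2.7), $\bar\tau_t/\theta^2$ is the sum of $\alpha_{t'}\phi(\tau_{t'})$ over the proper descendants $t'$ of $t$. Adding $1/\theta^2$ turns the summand of one leaf into the constant $\alpha_{t'}$. So $(1+\bar\tau_t)/\theta^2$ is nondecreasing in $\theta$, and $\lambda_1>\dots>\lambda_k$.

It remains to bound the $(k+1)$-st eigenvalue of $T$. Replace each $z_l^c$ by $z_l^c-\gamma_{c,l}u_l$, and $D_t$ by its noise $Z_t$. Up to negligible errors this changes the concatenated matrix by rank $k$. The modified columns of the $B_c$ are asymptotically orthogonal and independent of $Z_t$, with squared lengths $m(1+1/\theta_l)+o(m)$.

Let $P$ project onto their span. For a unit vector $v$, put $r=\|(I-P)v\|$. The Gaussian comparison used in Lemma 2.1 gives $\|Z_t^Tv\|/\sqrt m\le\sqrt{\alpha_t}+r+o(1)$, uniformly in $v$. Since
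$$(1+1/\theta_k)(1-r^2)+(\sqrt{\alpha_t}+r)^2\le(1+1/\theta_k)(1+\alpha_t\theta_k)<\lambda_k,$$
the $(k+1)$-st eigenvalue stays below $\lambda_k$ by a fixed margin. Thus $\lambda_1,\dots,\lambda_k$ are the limits of the $k$ leading eigenvalues, which are isolated. The claim follows from $Ty_l\approx\lambda_ly_l$. ∎

## 3. Justification for Keeping Only $k$ Vectors

We now show that a competing summary adds almost nothing to the vectors $y_l$. We write $\mathcal I$ for mutual information in nats, $\mathrm{KL}$ for relative entropy, $\mathcal W$ for the quadratic Wasserstein distance, and $P_{x|W}$ for a conditional law. Put

$$\nu_{y,a}=\mathcal N\big(y,(I+\Lambda_a)^{-1}\big),\qquad C(a)=\tfrac12\sum_gn_g\ln(1+a_g).$$

Suppose that $W$ determines $y$ and that $\mathbb E\|x_g-y_g\|^2=n_g/(1+a_g)+o(N)$ for all $g$. Writing out the Gaussian densities gives

$$\mathbb E\,\mathrm{KL}(P_{x|W}\,\|\,\nu_{y,a})=\mathcal I(x;W)-C(a)+o(N).\tag{3.1}$$

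Enlarging $W$ to $(W,W')$ increases the left side by exactly $\mathcal I(x;W'\mid W)$.

The first lemma quotes Talagrand's inequality [16] and the HWI inequality of Otto and Villani [17].

**LEMMA 3.1.** *Let $\nu$ be Gaussian with inverse covariance $\succeq\kappa I$, and let $P$ have a finite second moment. Then*

$$\mathcal W(P,\nu)^2\le\frac2\kappa\mathrm{KL}(P\|\nu),\qquad \mathrm{KL}(P\|\nu)\le\mathcal W(P,\nu)\Big(\int\Big\|\nabla\ln\frac{dP}{d\nu}\Big\|^2dP\Big)^{1/2}.$$

In the next two results $k=1$, hints are present, and $y$ is not rounded. For a list $S$ of vectors, let $\Pi_S$ be the orthogonal projector onto $\bigoplus_g\operatorname{span}\{v_g:v\in S\}$.

**LEMMA 3.2.** *Let $S$ be a list of $o(N)$ vectors, one of which is $y$. Let it be computed from the blocks, the hints and independent random numbers. Suppose that $\|x_g-y_g\|^2/n_g\to1/(1+a_g)$ in $L^1$ for every $g$, and that $\mathbb E\|\Pi_S(x-y)\|^2=o(N)$. If $O$ is an independent Haar element of $\mathbb O$, then*

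$$\mathbb E\,\mathrm{KL}(P_{Ox|OS}\,\|\,\nu_{Oy,a})=o(N).$$

*Proof.* Rename $(Ox,OS)$ as $(x,S)$, which is now invariant. Given $S$, the parts of the $x_g$ orthogonal to the range of $\Pi_S$ have independent uniform directions. Their squared lengths are $n_g/(1+a_g)+o(N)$ in $L^1$.

Construct $x'$ with conditional law $\nu_{y,a}$ by using the same directions, fresh Gaussian lengths, and a fresh component in the range of $\Pi_S$. That range has dimension $o(N)$, so $\mathbb E\|x-x'\|^2=o(N)$. Hence $\mathbb E\,\mathcal W(P_{x|S},\nu_{y,a})^2=o(N)$.

Before rotation, the gradient of the log-density of $x$ given all blocks and hints has $g$-th part
$$-x_g+\sqrt\epsilon\sum_{\text{leaves}}\xi_g+\sqrt{\theta/N}\sum_hZ_{gh}x_h,$$
where $Z_{hg}=Z_{gh}^T$. Its expected squared norm is $O(N)$. The gradient of the log-density of $P_{x|S}$ is the conditional expectation of the rotated gradient given $(x,S)$, so it obeys the same bound. The gradient of the log-density of $\nu_{y,a}$ also has expected squared norm $O(N)$. The HWI and Cauchy–Schwarz inequalities now give the bound $\sqrt{o(N)\,O(N)}$. ∎

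**THEOREM 3.3.** *Let $k=1$ and $\epsilon>0$. Consider any schedule and any deterministic scheme with $s=o(N^2)$ bits, whose leaves may read their hints. Let $y^t$ and $a^t$ be those of the hinted algorithm. Then at every node*

$$\Delta_t:=\mathbb E\,\mathrm{KL}(P_{x|M_t,y^t}\,\|\,\nu_{y^t,a^t})=o(N).$$

*Proof.* The plan is to replace the summary by about $\sqrt s$ samples from the posterior. These samples carry nearly all of its information. They also span too few dimensions to capture any appreciable part of $x-y$, so Lemma 3.2 applies to them.

We use induction on the tree. At node $t$, let $W$ be the list of the children's summaries, let $D$ denote the node's blocks, and put $\bar y=(I+\Lambda_b)^{-1}z$.

*Step 1: merging.* We show that
$$\bar\Delta:=\mathbb E\,\mathrm{KL}(P_{x|W,\bar y}\,\|\,\nu_{\bar y,b})=o(N).$$
At a leaf, $\bar\Delta=0$. Otherwise let $S$ consist of $\bar y$ and the $y^c$.

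By (2.6), $\langle x-\bar y,y^c\rangle_g\to0$ for every $c$. The limiting Gram matrix of the $y^c_g$ is nonsingular, because $0<q_g^c<1$. So $\mathbb E\|\Pi_S(x-\bar y)\|^2=o(N)$. Also $\|x_g-\bar y_g\|^2/n_g\to1/(1+b_g)$ in $L^1$. The pair $(x,S)$ is already invariant, and Lemma 3.2 gives
$$\bar\Delta\le\mathcal I(x;W\mid S)+o(N).$$
The pairs $(M_c,y^c)$ are independent given $x$. Therefore
$$\mathcal I(x;W\mid S)\le\sum_c\mathcal I(x;M_c\mid y^c)\le\sum_c\Delta_c=o(N).$$

*Step 2: reading the blocks.* Let $\mathcal F=(W,\bar y,D)$, which determines both $M_t$ and $y=y^t$. Let $\pi$ be the posterior obtained from the prior $\nu_{\bar y,b}$ and the observation $D$. Given $x$, the blocks $D$ are independent of $(W,\bar y)$. The chain rule for relative entropy therefore gives

$$\mathcal I(x;W\mid\bar y,D)\le\mathbb E\,\mathrm{KL}(P_{x|\mathcal F}\,\|\,\pi)\le\bar\Delta.\tag{3.2}$$

Expanding the Gaussian likelihood shows that $\pi(x)\propto\exp\big(-\tfrac12x^THx+z^Tx-\Phi(x)\big)$, where

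$$\Phi(x)=\frac\theta{2N}\sum_{\text{blocks}}(\|x_g\|^2-n_g)(\|x_h\|^2-n_h).$$

On the event $H\succeq\kappa I$, put $\nu=\mathcal N(y,H^{-1})$, so that $\pi\propto e^{-\Phi}\nu$. By Jensen's inequality,

$$\mathrm{KL}(P_{x|\mathcal F}\,\|\,\nu)\le\mathrm{KL}(P_{x|\mathcal F}\,\|\,\pi)-\mathbb E[\Phi(x)\mid\mathcal F]+\int\Phi\,d\nu.$$

The first term is $o(N)$ by (3.2). The second has expected absolute value $O(1)$, since $x$ is standard Gaussian. Under $\nu$, the variable $\|x_g\|^2$ has variance $O(N)$ and, by Lemma 2.1, mean
$$\|y_g\|^2+\operatorname{tr}(H^{-1})_{gg}=n_g+o(N).$$
So the third term is $o(N)$. Talagrand's inequality gives $\mathcal W(P_{x|\mathcal F},\nu)^2=o(N)$ in probability.

Let $\Pi$ be any orthogonal projector of rank $o(N)$ that is independent of $x$ given $\mathcal F$. Then
$$\mathbb E\big[\|\Pi(x-y)\|^2\mid\mathcal F,\Pi\big]\le2\,\mathcal W(P_{x|\mathcal F},\nu)^2+2\operatorname{rank}(\Pi)/\kappa.$$
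Since $\|x-y\|^2/N$ is uniformly integrable, it follows that

$$\mathbb E\|\Pi(x-y)\|^2=o(N).\tag{3.3}$$

*Step 3: replacing the summary by samples.* Let $R=\lceil\sqrt{s+1}\,\rceil$, so that $R=o(N)$ and $s/R=o(N)$. Given $\mathcal F$, draw $x^1,\dots,x^R$ from $P_{x|\mathcal F}$, independently of each other and of $x$. Let $O$ be an independent Haar element of $\mathbb O$, and put
$$S_j=(\bar y,y,x^1,\dots,x^j),\qquad V=(O\bar y,OD),\qquad\Xi=(Ox^1,\dots,Ox^R).$$

The triple $(x,\bar y,D)$ is invariant, so $O$ is independent of $(Ox,V)$. The vector $y$ is an equivariant function of $(\bar y,D)$, so $V$ determines $OS_0$. Consequently

$$\mathcal I(\Xi;O\mid OS_0)\le\mathcal I(\Xi;O\mid V)\le\mathcal I(\Xi;O,W\mid V)\le R\,\mathcal I(Ox;O,W\mid V).$$

The last inequality holds because the samples are independent given $(O,W,V)$. By the independence of $O$ and (3.2),
$$\mathcal I(Ox;O,W\mid V)=\mathcal I(x;W\mid\bar y,D)\le\bar\Delta.$$
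Adding $M_t$ costs at most $s\ln2$ nats. The chain rule then gives

$$\sum_{j=0}^{R-1}\mathcal I(Ox^{j+1};O,M_t\mid OS_j)\le s\ln2+R\bar\Delta.$$

In the $j$-th term we may replace $x^{j+1}$ by $x$, since the joint law is the same. Hence for some $j<R$,

$$\mathcal I(Ox;O,M_t\mid OS_j)\le(s\ln2)/R+\bar\Delta=o(N).\tag{3.4}$$

*Step 4: conclusion.* By (3.3) and Theorem 2.2, the list $S_j$ satisfies the hypotheses of Lemma 3.2. Rotating, and then enlarging the conditioning, we get

$$\Delta_t\le\mathbb E\,\mathrm{KL}(P_{Ox|O,M_t,OS_j}\,\|\,\nu_{Oy,a})=\mathcal I(Ox;O,M_t\mid OS_j)+\mathbb E\,\mathrm{KL}(P_{Ox|OS_j}\,\|\,\nu_{Oy,a}).$$

The two terms are $o(N)$ by (3.4) and Lemma 3.2. ∎

We can now state the main result. Let $\mathbf x=(x_1,\dots,x_k)$, and let $a_l$ and $q_l$ be the values at the root.

**THEOREM 3.4.** *Assume (2.1). Fix any schedule, and consider any scheme with $o(N^2)$ bits and index $M$.*

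*(a) $\mathcal I(\mathbf x;M\mid\Omega)\le\sum_lC(a_l)+o(N)$.*

*(b) Let $\Gamma$ be a set of groups. Let $\Pi$ be an orthogonal projector of rank $o(N)$ on their coordinates, computed from $(M,\Omega)$. Then for every $l$,*
$$\mathbb E\|\Pi x_{l,\Gamma}\|^2\le\sum_{g\in\Gamma}n_gq_{l,g}+o(N).$$

*(c) Every matrix $\hat X$ computed from $(M,\Omega)$ satisfies*
$$\frac1N\mathbb E\|X-\hat X\|_F^2\ge\sum_l\theta_l\sum_{g,h}\mu_g\mu_h(1-q_{l,g}q_{l,h})-o(1),$$
*where $g$ runs over term groups and $h$ over document groups.*

*(d) Suppose that the schedule is standard with supercritical leaves. Then the rounded output $Y=(y_1,\dots,y_k)$ of the algorithm of Section 2 attains all three bounds, and*
$$\mathcal I(\mathbf x;M\mid Y,\Omega)=o(N).$$

The error in (c) is the mean squared error of the retrieval scores of all documents for an isotropic random query. For a schedule with one node, $Y$ consists of the singular vectors of $A_k$, and (d) is the sufficiency of the truncated SVD.

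*Proof.* Theorem 3.3 and (3.1) give $\mathcal I(x;M)\le C(a^\epsilon)+o(N)$ when $k=1$. This holds for every sequence of deterministic schemes, so it is uniform over them.

For general $k$, the concepts are independent. Thus $\mathcal I(\mathbf x;M\mid\Omega)$ is at most the sum over $l$ of the information about $x_l$ given $\Omega$, the other concepts and their hints. Once these are fixed, the scheme is a deterministic scheme for a rank-one matrix. So, even for schemes that read the hints,

$$\mathcal I(\mathbf x;M\mid\Omega)\le\sum_lC(a_l^\epsilon)+o(N).\tag{3.5}$$

Letting $\epsilon\downarrow0$ proves (a).

Now run the rounded hinted algorithm alongside the given scheme, and call its output $Y$. The pair $(M,Y)$ is the index of a scheme with $o(N^2)$ bits. By (3.5), Theorem 2.2 and (3.1) applied to $\mathbf x$,

$$\mathbb E\,\mathrm{KL}\Big(P_{\mathbf x|M,Y,\Omega}\,\Big\|\,\bigotimes_l\nu_{y_l,a_l^\epsilon}\Big)=o(N).$$

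By Talagrand's inequality there is a coupling in which

$$x_l=x_l'+e_l,\qquad x_l'=y_l+(I+\Lambda_{a_l^\epsilon})^{-1/2}\zeta_l,\qquad\mathbb E\|e_l\|^2=o(N).\tag{3.6}$$

Here the $\zeta_l$ are independent standard Gaussian vectors, independent of $(M,Y,\Omega)$. A projector of rank $o(N)$ captures only $o(N)$ of the expected squared norm of the Gaussian term. This gives (b) with $q^\epsilon$.

Form matrices $X'$ and $X_Y$ as in (2.1) from the $x_l'$ and the $y_l$, respectively. The moment bounds and (3.6) give $\mathbb E\|X-X'\|_F^2=o(N)$. Also $\mathbb E[X'\mid M,Y,\Omega]=X_Y$. Hence
$$\mathbb E\|X-\hat X\|_F^2\ge\mathbb E\|X-X_Y\|_F^2-o(N).$$
For $l\ne l'$, (3.6) and Theorem 2.2 give $\langle y_l,y_{l'}\rangle_g=\langle x_l,y_{l'}\rangle_g+o(1)\to0$. Expanding $\|X-X_Y\|_F^2$ therefore gives (c) with $q^\epsilon$. Now let $\epsilon\downarrow0$ in (b) and (c).

For (d), repeat this argument with the unhinted algorithm, using (a) in place of (3.5). Correcting the $k$ signs adds at most $k\ln2$ nats, and it changes neither $X_Y$ nor the line through each $y_l$. So $X_Y$ attains (c), and the span of the $y_{l,\Gamma}$ attains (b).

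Finally, (3.1) and the nonnegativity of relative entropy give $\mathcal I(\mathbf x;Y)\ge\sum_lC(a_l)-o(N)$. So $Y$ attains (a). Subtracting this from the bound (a) for $(M,Y)$ gives $\mathcal I(\mathbf x;M\mid Y,\Omega)=o(N)$. ∎

## 4. Examples

We take a fixed set of terms, $N=m$ and supercritical leaves, and follow one concept. By Theorems 2.3 and 3.4, the optimal squared cosine with the true term vector is

$$q=\frac{\tau}{1+\theta+\tau},\tag{4.1}$$

where $\tau$ is the value of (2.7) at the root.

EXAMPLE 1. Equation (2.7) can be written as $\theta^2\alpha_t=\tau_t-\bar\tau_t+1-\bar\tau_t/\tau_t$. Summing over the tree, the number of documents read is asymptotically

$$n=\frac m{\theta^2}\Big(\tau+\sum_t\big(1-\bar\tau_t/\tau_t\big)\Big).\tag{4.2}$$

A single SVD reaches the same accuracy with $m(\tau+1)/\theta^2$ documents. So every update that reads new documents costs a positive number of them, but fewer than $m/\theta^2$, whatever its size. Each additional leaf costs exactly $m/\theta^2$, and a pure merge costs nothing further.

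The rescaling in Theorem 2.3 is simple after the first SVD. There $\omega_l^2$ is asymptotic to $\sigma_l^2\,\theta_l/(1+\theta_l)$, where $\sigma_l$ is the computed singular value. If $\theta$ is large and $\theta n/m$ stays fixed, this factor and the relative cost of an update tend to $1$ and $0$. In that regime $A^TA$ is close to low-rank-plus-shift, which agrees with the exactness theorem of [1].

EXAMPLE 2. Suppose that an initial collection of $\alpha_1m$ documents is read at once, so that $\tau_1=\theta^2\alpha_1-1$. The remaining documents arrive one at a time, up to a total of $\alpha m$, and $o(m^2)$ bits are kept between arrivals. Such a method is a scheme for every division into batches. Refining the division in (4.2) shows that its accuracy is at most (4.1), with

$$\tau+\ln\tau=\tau_1+\ln\tau_1+\theta^2(\alpha-\alpha_1).$$

Equivalently, $dq/d\alpha=\theta^2q(1-q)^2/(1+\theta q)$. This is the equation obtained by optimizing the step size in the limiting dynamics of Oja's rule [8]. No method with subquadratic memory can beat that curve.

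Table 1 evaluates these formulas. Its entries are limits, not simulation results.

TABLE 1. *Optimal squared cosine for $\theta=2$ and $n=2m$. The initial collection has $m/2$ documents.*

| Schedule | $\tau$ | $q$ |
|---|---|---|
| Recomputation from all documents | 7.000 | 0.700 |
| One update | 6.162 | 0.673 |
| Three equal updates | 5.718 | 0.656 |
| Limit of small updates | 5.327 | 0.640 |
| Merge of four equal indexes | 4.000 | 0.571 |

EXAMPLE 3. A document group read at node $t$ has precision $\theta\phi(\gamma_t)$, and by (2.2) later document updates leave it unchanged. By Theorem 3.4(b), no scheme with $o(m^2)$ bits can later improve the asymptotic accuracy of these documents, however much it learns about the terms. Adding terms does improve it, because the new blocks touch the old documents.

## 5. Concluding Remarks

In the Gaussian spiked model above the detection threshold, replacing $A$ by $A_k$ loses accuracy in later updates. We have shown that no other summary of subquadratic size avoids this loss. We have also computed the optimal accuracy for every fixed schedule of document updates, term updates and merges with supercritical leaves.

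The results are asymptotic, and they assume Gaussian noise, Gaussian concepts and fixed $k$. They do not cover term weight corrections. Count data, a rank that grows with $N$, and the exact trade-off when the memory is a constant multiple of $N^2$ remain open.
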